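\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{subcaption,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[nameinlink,noabbrev,capitalise]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Rdag}{R^{\dagger}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\Vul}{Vul}
\DeclareMathOperator{\Poi}{Poi}
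\DeclareMathOperator{\conv}{conv}

\title{Random Tolerances: Optimal Dimension-Free Defenses\\ Against Inception Attacks on Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We study whether rational play in Markov games can be protected from inception attacks, in which a player misrepresents its own rewards and then exploits the behavior this induces. Against exact or deterministic equilibrium solvers, an arbitrarily small lie can gain a constant fraction of the horizon $H$. We construct a randomized solver against which a lie of size $\delta$ per reward entry, followed by any deviation, gains at most $8H\sqrt{\delta}$. The bound holds in every general-sum game, does not depend on the number of states, actions, or players, and is optimal up to the constant. The solver always returns an approximate Markov perfect equilibrium of the true game, and it matches the best exact equilibrium for any Lipschitz objective up to the same error. For a fixed number of players, we obtain these guarantees in polynomial time with correlated policies. Finally, when a player in a $k$-player game can also falsify the rewards of others, the optimal bound becomes $\Theta(H\min\{1,\sqrt{k\delta}\})$. Thus, inception admits a dimension-free defense, while reward poisoning does not.
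\end{abstract}

\section{Introduction}
An agent that plans against an opponent needs a model of the opponent's rewards. That model is often built from material the opponent controls, such as disclosures, logs, or public statements. A firm can shade its published costs, and a bidder can shade its stated valuations. \citet{inception} formalized this threat for Markov games (MGs) as an \emph{inception attack}: the attacker plants a fake version of its own reward function, lets a rational victim respond, and then plays whatever is best for its true rewards. They traced the vulnerability to the rationality assumptions of multi-agent reinforcement learning (MARL) and left open how to build systems that resist it.

We take up this defense problem. The robust victim of \citet{inception} surrounds the alleged rewards with an uncertainty set that is supposed to contain the truth. We take this set to be a sup-norm ball of radius $\delta$, so the attacker may alter every entry of its reward function by up to $\delta$. A \emph{solver} turns alleged rewards into a joint policy. Its \emph{vulnerability} is the most that any player can gain by lying and then deviating, compared with being truthful and obedient. We ask for the smallest vulnerability that can be guaranteed in all games.

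Small lies are not harmless, because they can change which outcome the solver selects. Ignoring the alleged rewards does not help, since the players then have no reason to follow the solver. The usual remedy is to add enough noise to stabilize the output distribution, as in differential privacy. However, the noise this requires grows with the size of the game, and the resulting guarantees are vacuous for large MGs.

\paragraph{Our Contributions.} We show that the optimal vulnerability is $\Theta(H\sqrt\delta)$, with absolute constants, for every horizon $H$ and every number of players $k\geq 2$.
\begin{enumerate}[leftmargin=*]
\item Every MG has a solver with vulnerability at most $8H\sqrt\delta$ (\cref{thm:main}). Its output is always an approximate Markov perfect equilibrium (MPE) of the true game. Up to the same error, the output is as good as the best exact MPE for any chosen Lipschitz objective, such as the victim's value or average welfare.
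\item With correlated finite-memory policies, the same guarantees are achievable in polynomial time for fixed $k$ (\cref{thm:efficient}). The method also protects a lone victim whose opponent ignores all recommendations and simply best-responds (\cref{thm:lone}).
\item Every solver has vulnerability at least $H\sqrt\delta/16$, even with two actions per player (\cref{thm:lower}). A deterministic solver has vulnerability $\Omega(H)$ however small $\delta$ is (\cref{prop:det}).
\item If an attacker can also falsify other players' rewards, the optimal bound is $\Theta(H\min\{1,\sqrt{k\delta}\})$ (\cref{thm:poison}). In particular, stabilizing the whole output distribution cannot give our main result.
\end{enumerate}

The key idea is to stabilize only one number for each player, namely its own value, and only against its own report. We allow each player a random equilibrium error, or \emph{tolerance}, that depends on the binary digits of the value it is offered. For each digit, a small shift in one random variable is at least as effective as any small lie. Tolerances enter as separate constraints and are never summed over players, so the noise does not accumulate with $k$.

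\subsection{Related Work}

\paragraph{Payoff Misreporting.}
\citet{inception} introduced inception attacks and studied how to construct them from fake rewards with dominant strategies. Follower misreporting in Stackelberg games is studied by \citet{gan2019imitative,birmpas2020,chen2022}. Countermeasures for the leader have been designed for followers who keep acting as their reported type \citep{gan2019imitative,gan2019defender}, whereas an inception attacker is free to abandon it. Reward poisoning \citep{wu2023} lets the attacker alter the rewards of other agents. Robust Stackelberg equilibria \citep{gan2023robust} protect a leader against approximate best responses and supply the benchmark in \cref{thm:lone}, but they do not control the incentive to lie.

\paragraph{Truthful Mediators.}
Combining a false report with disobedience is the deviation behind communication equilibrium \citep{myerson1982,forges1986}. Our solvers are prior-free \emph{weak mediators} in the sense of \citet{kearns2015}. That work and \citet{cummings2015} use joint differential privacy to handle arbitrary lies in large congestion and aggregative games, where each player has little influence on the others. We bound the lie and make no assumption on the game. The exponential mechanism \citep{mcsherry2007}, applied to a finite set $\Omega$ of candidate policies, gives a bound of order $H\sqrt{\delta\log|\Omega|}$ in our model. \citet{epasto2020} show that such a logarithm is unavoidable for general selection rules that are stable in total variation.

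\paragraph{Stable Equilibrium Computation.}
Instability of equilibria under payoff perturbations is a known obstacle in MARL \citep{xie2020}. One response is to adopt a regularized, risk-sensitive solution concept \citep{gonzales2026}. \citet{neyman2026} obtains uniformly continuous selections for sunspot and correlated approximate equilibria of stochastic games. Our question concerns the optimal quantitative bound, uniformly over all games. Our one-variable shifting argument is in the spirit of the isolation lemma \citep{mvv1987} and report-noisy-max \citep{dwork2014}, and random thresholds also underlie replicable algorithms \citep{impagliazzo2022}. The dynamic program in \cref{subsec:efficient} adapts the promised-value method of \citet{aps1990}, developed for stochastic games by \citet{murray2007,macdermed2009,gan2025}. The new ingredient is the use of value-dependent random tolerances.

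\subsection{Notations}
Formal definitions of policies and values are in \cref{sec:prelim}.

{\bf Markov Games.} An MG $G=(S,\CA,R,P,H,\mu)$ has $k\ge2$ players, a finite state space $S$, a finite joint action space $\CA=\CA_1\times\cdots\times\CA_k$, rewards $R_{i,h}(s,a)\in[0,1]$, transitions $P$, horizon $H$, and initial distribution $\mu$. Everything except $R$ is public and is called the \emph{dynamics}. We write $\norm{\cdot}$ for the sup norm, so $\norm{R-R'}=\max_i\norm{R_i-R_i'}$, and $\one$ for the all-ones vector.

{\bf Policies and Values.} At each step, a joint policy $\pi$ privately recommends an action to each player. We consider \emph{independent Markov} policies and the larger class of \emph{correlated finite-memory} policies. Let $V_i^\pi(R)$ be player $i$'s expected total reward when everyone obeys $\pi$. Let $D_i^\pi(R)\geq V_i^\pi(R)$ be the most it can obtain by any history-dependent deviation while the others obey. Both lie in $[0,H]$ and satisfy
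\begin{equation}\label{equ:lip}
|V_i^\pi(R)-V_i^\pi(R')|\le H\norm{R_i-R_i'}\quad\text{and}\quad |D_i^\pi(R)-D_i^\pi(R')|\le H\norm{R_i-R_i'}.
\end{equation}
We call $\pi$ an \emph{$\eta$-equilibrium} if no player can gain more than $\eta$ by deviating from any step, state, and memory configuration onward. It is \emph{exact} if $\eta=0$. For independent Markov policies, this is the usual notion of an $\eta$-MPE.

\section{Vulnerability to Inception}\label{sec:model}

\paragraph{Bounded Misinformation.} The solver never sees the true rewards $R$ and has no independent estimate of them. It sees only alleged rewards $\Rdag$, which also take values in $[0,1]$.

\begin{assumption}[Bounded Lies]\label{assum:lies}
For a known $\delta\in(0,1/2]$, an attacker $i$ may replace its reward function $R_i$ by any $\Rdag_i$ with $\norm{\Rdag_i-R_i}\le\delta$. The attacker knows the solver and all other reports. The solver does not know which player is the attacker.
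\end{assumption}

For fixed dynamics, a \emph{solver} $F$ maps alleged rewards to a distribution over joint policies. The attacker chooses its lie first. Then a policy $\pi\sim F(\Rdag)$ is drawn and announced, and the attacker may deviate from it in any way.

\begin{definition}[Vulnerability]\label{def:vul}
The vulnerability of $F$ to lies of size $d\geq0$ is
\begin{equation}\tag{VUL}\label{equ:vul}
\Vul_d(F):=\sup_{R,\,i}\ \sup_{\norm{\Rdag_i-R_i}\le d}\ \Big(\E_{\pi\sim F(\Rdag_i,R_{-i})}D_i^\pi(R)-\E_{\pi\sim F(R)}V_i^\pi(R)\Big).
\end{equation}
\end{definition}

The supremum covers every $R_{-i}$, so a bound on \eqref{equ:vul} holds whether or not the other reports are truthful. The quantity $\Vul_0(F)\leq\Vul_\delta(F)$ is the solver's expected equilibrium error. A solver with low vulnerability must therefore be both nearly rational and hard to manipulate.

\begin{example}[A Small Lie]\label{ex:small}
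In the true game of \cref{fig:example}, column $L$ is strictly dominant. Every exact solver returns $(U,L)$, and the attacker receives $\delta$. A lie of size $\delta$ makes $R$ strictly dominant, so the victim switches to $D$. The attacker then plays $L$ and receives $1$. Hence every exact solver has vulnerability at least $1-\delta$.
\end{example}

\begin{figure}[ht]
\centering
\begin{subfigure}[b]{.45\textwidth}
\centering
\begin{tabular}{c|c|c|}
 & $L$ & $R$\\\hline
$U$ & $1,\ \delta$ & $0,\ 0$\\\hline
$D$ & $0,\ 1$ & $1,\ 1-\delta$\\\hline
\end{tabular}
\caption{True rewards}
\end{subfigure}
\begin{subfigure}[b]{.45\textwidth}
\centering
\begin{tabular}{c|c|c|}
 & $L$ & $R$\\\hline
$U$ & $1,\ 0$ & $0,\ \delta$\\\hline
$D$ & $0,\ 1-\delta$ & $1,\ 1$\\\hline
\end{tabular}
\caption{Alleged rewards}
\end{subfigure}
\caption{The victim chooses a row and the attacker chooses a column.}
\label{fig:example}
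\end{figure}

\paragraph{Defenses.} A solver should not buy its robustness by settling for a poor equilibrium. Fix an \emph{objective} $W:[0,H]^k\to\Real$ that is $1$-Lipschitz in the sup norm. Examples are one player's value, the average value, and the minimum value.

\begin{definition}[Defense]\label{def:defense}
A solver $F$ with outputs in a policy class $\CC$ is an \emph{$\eta$-defense} for $\CC$ if $\Vul_\delta(F)\le\eta$ and, whenever $\norm{\Rdag-R}\le\delta$, every $\pi$ in the support of $F(\Rdag)$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $\pi$ is an $\eta$-equilibrium for the true rewards $R$.
\item $W(V^\pi(R))\ge W(V^{\pi^*}(R))-\eta$ for every exact equilibrium $\pi^*\in\CC$ of $R$.
\end{enumerate}
\end{definition}

Conditions (i) and (ii) must hold for every random draw, even when all players lie at once.

\section{Optimal Defense Algorithms}\label{sec:alg}

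We first give a general selection procedure that makes each player's value insensitive to its own report. We then apply it to MPE, to efficiently computable correlated equilibria, and to a victim acting alone.

\subsection{Selection with Random Tolerances}\label{subsec:select}

\paragraph{Labels.} Let $L:=\lceil\log_2(1/\delta)\rceil$. A \emph{label} is a tuple $b=(b_1,\ldots,b_k)$ with $b_i\in\{0,1\}^L$. It offers player $i$ the value $Hv(b_i)$, where
\[
v(b_i):=2^{-L-1}+\sum_{\ell=1}^L2^{-\ell}b_{i\ell}.
\]
We write $v(b):=(v(b_i))_i$. Every number in $[0,1]$ is within $\delta/2$ of some $v(b_i)$, and there are at most $(2/\delta)^k$ labels. We sort the labels by decreasing $W(Hv(b))$, breaking ties lexicographically. This order does not depend on the reports.

\paragraph{Tests.} The reports enter only through a test of whether a label can be delivered within given tolerances.

\begin{definition}[Test]\label{def:test}
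A \emph{test} declares each triple $(b,\tau,R)$, with $\tau\in[\delta,\infty)^k$, to pass or fail, subject to two conditions.
\begin{enumerate}[leftmargin=3em]
\item[(T1)] For every $R$, there is a label $b$ such that $(b,\delta\one,R)$ passes.
\item[(T2)] If $(b,\tau,R)$ passes and $\tau_i'\ge\tau_i+\norm{R_i-R_i'}$ for all $i$, then $(b,\tau',R')$ passes.
\end{enumerate}
\end{definition}

Condition (T2) says that a change in one player's rewards can be absorbed by that player's tolerance alone. No convexity or uniqueness is required.

\paragraph{Tolerances.} Fix a noise level $\epsilon>0$, and set $w_\ell:=\frac{\epsilon}{2}(2/3)^\ell$ and $M:=2^{L+1}-1\geq 1/\delta$. Draw independent variables $\theta_{i\ell}$ uniformly from $\{0,1/M,\ldots,1\}$. The tolerance of player $i$ at label $b$ is
\begin{equation}\label{equ:tol}
\tau_i(b):=2\delta+\sum_{\ell=1}^Lw_\ell\big(b_{i\ell}\theta_{i\ell}+(1-b_{i\ell})(1-\theta_{i\ell})\big)\ \in\ [2\delta,\,2\delta+\epsilon].
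\end{equation}
\cref{alg:select} returns the first label that passes at its own tolerances. Such a label exists by (T1) and (T2).

\begin{algorithm}[ht]
\caption{Random-Tolerance Selection}\label{alg:select}
\begin{algorithmic}[1]
\Require{alleged rewards $\Rdag$, a test, $W$, $\delta$, and $\epsilon$}
\State Draw $\theta_{i\ell}$ for all $i\le k$ and $\ell\le L$
\For{each label $b$, in the fixed order}
\If{$(b,\tau(b),\Rdag)$ passes}
\State \Return $\hat b(\Rdag):=b$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Own-Value Stability]\label{lem:stable}
For any test, if $R$ and $R'$ differ only in player $i$'s rewards, then
\[
\big|\E v(\hat b_i(R))-\E v(\hat b_i(R'))\big|\le\frac{6\norm{R_i-R_i'}}{\epsilon}+\delta.
\]
\end{lemma}

To see why, consider the $\ell$th digit of player $i$'s value. Raising $\theta_{i\ell}$ by $d/w_\ell$ relaxes every label whose digit is $1$ by $d$ and tightens every label whose digit is $0$ by $d$. By (T2), no lie of size $d$ can favor the digit $1$ more than this shift does. The shift changes the law of $\theta_{i\ell}$ by only about $d/w_\ell$. Since the digit contributes $2^{-\ell}$ to the value, the total effect is a convergent geometric series. The other players' values may change drastically, and the argument never needs to control them.

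\subsection{Defending Markov Perfect Equilibria}\label{subsec:mpe}

To obtain a solver, we attach a policy to every passing triple.

\begin{definition}[Certification]\label{def:cert}
A test \emph{certifies} a policy class $\CC$ if it has the following two properties.
\begin{enumerate}[leftmargin=3em]
\item[(S)] Every passing triple $(b,\tau,R)$ has a \emph{witness} $\pi\in\CC$. This means that for every $i$,
\[
H(v(b_i)-\tau_i)\le V_i^\pi(R)\le D_i^\pi(R)\le H(v(b_i)+\tau_i),
\]
and player $i$ gains at most $2H\tau_i$ by deviating from any step, state, and memory configuration onward.
\item[(C)] For every exact equilibrium $\pi^*\in\CC$ of $R$, there is a label $b$ such that $(b,\delta\one,R)$ passes and $\norm{Hv(b)-V^{\pi^*}(R)}\le H\delta$.
\end{enumerate}
\end{definition}

Let $F_\epsilon$ be the solver that runs \cref{alg:select} and outputs a witness for the selected triple.

\begin{lemma}[Defense-Test Reduction]\label{lem:reduction}
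If the test certifies $\CC$, then for all $\epsilon>0$ and $d\geq0$,
\begin{equation}\label{equ:tradeoff}
\Vul_0(F_\epsilon)\le2H(\epsilon+2\delta)\quad\text{and}\quad\Vul_d(F_\epsilon)\le H\Big(\frac{6d}{\epsilon}+d+2\epsilon+5\delta\Big).
\end{equation}
For any $\epsilon\in[\frac32\sqrt\delta,2\sqrt\delta]$, the solver $F_\epsilon$ is an $8H\sqrt\delta$-defense for $\CC$.
\end{lemma}

For independent Markov policies, we let a triple pass exactly when it has a witness. This gives our main result.

\begin{theorem}[Dimension-Free Defense]\label{thm:main}
For all dynamics, with any number of players, states, and actions, and for every $\delta\in(0,1/2]$ and objective $W$, there is an $8H\sqrt\delta$-defense for independent Markov policies.
\end{theorem}

\begin{remark}[Underestimated Lies]
The guarantee degrades gradually if \cref{assum:lies} fails. By \eqref{equ:tradeoff} and the trivial bound $H$, a lie of any size $d$ gains at most $5H(\sqrt\delta+d/\sqrt\delta)$ against the same solver.
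\end{remark}

\begin{remark}[Other Games]
The proof uses only that values lie in $[0,H]$, that \eqref{equ:lip} holds, and that exact equilibria exist. It therefore covers Nash equilibria of finite extensive-form games with payoffs in $[0,1]$, taking $H=1$. It also covers stationary equilibria of finite $\gamma$-discounted stochastic games, which exist by \citet{fink1964}, taking $H=1/(1-\gamma)$.
\end{remark}

\subsection{Efficiently Computable Defenses}\label{subsec:efficient}

The test behind \cref{thm:main} searches for a Nash equilibrium with prescribed values, and we do not claim that it is efficient. With correlation and memory, we can build a test from linear programs (LPs). An approximate equilibrium oracle would not suffice as a black box, because its errors could violate (T2). We instead discretize on a grid that is independent of the reports and solve the discretized problem exactly.

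\paragraph{Promised Values.} Let $\Gamma$ be the set of multiples of $\delta/2$ in $[0,H]$. Given $\tau$ and $R$, set $t_i:=\tau_i-\delta/2$. We define sets of promises $Z_h(s)\subseteq\Gamma^k$ by backward induction from $Z_{H+1}(s):=\{0\}$. Consider a recommendation distribution $\sigma$ over $\CA$ and continuation vectors $y(a,a',s')\in\conv Z_{h+1}(s')$, where $a$ is the recommended joint action and $a'$ is the one played. Write
\[
Q_i(a,a'):=R_{i,h}(s,a')+\sum_{s'}P_h(s'\mid s,a')\,y_i(a,a',s').
\]
A vector $z\in\Gamma^k$ belongs to $Z_h(s)$ if some such $(\sigma,y)$ satisfies, for every $i$,
\begin{align}
\sum_a\sigma(a)Q_i(a,a)&\ge z_i-t_i,\label{equ:promise}\\
\sum_{a_i}\max_{a_i'}\sum_{a_{-i}}\sigma(a)Q_i\big(a,(a_i',a_{-i})\big)&\le z_i+t_i.\label{equ:incentive}
\end{align}
The triple $(b,\tau,R)$ passes if there are vectors $y(s)\in\conv Z_1(s)$ with
\begin{equation}\label{equ:root}
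\Big\lVert\sum_s\mu(s)y(s)-Hv(b)\Big\rVert\le H\delta/2.
\end{equation}
After a change of variables, each of these conditions is an LP. \cref{alg:test} summarizes the test.

\begin{algorithm}[ht]
\caption{Promised-Value Test}\label{alg:test}
\begin{algorithmic}[1]
\Require{$b$, $\tau$, and $R$}
\State $Z_{H+1}(s)\gets\{0\}$ for all $s\in S$
\For{$h=H$ down to $1$}
\For{$s\in S$}
\State $Z_h(s)\gets\{z\in\Gamma^k:\text{\eqref{equ:promise} and \eqref{equ:incentive} are jointly feasible}\}$
\EndFor
\EndFor
\State \Return pass if \eqref{equ:root} is feasible, and fail otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
\cref{alg:test} is a test that certifies the class of correlated finite-memory policies. On rational inputs of bit length $N$, it runs in time $\mathrm{poly}(N)\cdot(H/\delta)^{O(k)}$ and constructs a witness whenever it passes.
\end{lemma}

\begin{theorem}[Efficient Defense]\label{thm:efficient}
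Suppose the alleged game and $\delta$ are rational with total bit length $N$, and $W$ can be evaluated exactly in polynomial time. Then \cref{alg:select,alg:test} give an $8H\sqrt\delta$-defense for correlated finite-memory policies that runs in time $\mathrm{poly}(N)\cdot(H/\delta)^{O(k)}$.
\end{theorem}

For the two-player games of \citet{inception}, the running time is polynomial in the size of the game and $1/\delta$. The benchmark in \cref{def:defense} now includes every exact correlated finite-memory equilibrium, and in particular every MPE.

\subsection{A Victim Acting Alone}\label{subsec:lone}

The objective guarantee above concerns obedient play. A nearly indifferent attacker could still deviate for a tiny gain and hurt the victim. We now show that a different test protects the victim's realized value as well.

Consider two players and no recommendations. The victim, player $1$, knows $R_1$, sees $\Rdag_2$, and commits to a Markov policy $\pi_1$. The attacker observes $\pi_1$ and plays any best response for its true rewards. Define
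\begin{align*}
B(\pi_1;R_2)&:=\max_{\pi_2}V_2^{\pi_1,\pi_2}(R),\\
BR_c(\pi_1;R_2)&:=\{\pi_2:V_2^{\pi_1,\pi_2}(R)\ge B(\pi_1;R_2)-c\},\\
U_c(R)&:=\sup_{\pi_1}\ \inf_{\pi_2\in BR_c(\pi_1;R_2)}V_1^{\pi_1,\pi_2}(R),
\end{align*}
where $\pi_2$ may depend on the history. The robust Stackelberg value $U_c(R)$ is what a victim who \emph{knows the true rewards} can guarantee against all $c$-optimal responses \citep{gan2023robust}. It is never below the victim's security value.

\begin{theorem}[Lone Victim]\label{thm:lone}
Let $c:=8H\sqrt\delta$. For all two-player dynamics and every $R_1$, there is a randomized rule $\Rdag_2\mapsto\pi_1(\Rdag_2)$ such that the following hold whenever $\norm{\Rdag_2-R_2}\le\delta$.
\begin{enumerate}[label=(\roman*)]
\item The lie gains little: $\E B(\pi_1(\Rdag_2);R_2)\le\E B(\pi_1(R_2);R_2)+c$.
\item For every draw of $\pi_1(\Rdag_2)$ and every true best response to it, the victim receives at least $U_c(R)-c$.
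\end{enumerate}
\end{theorem}

\section{Limits of Defense}\label{sec:limits}

We now show that the square root, the randomization, and the restriction to lies about one's own rewards are all necessary.

\subsection{The Square Root Is Optimal}

The next bound applies to every solver, whatever its policy class, running time, or objective.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $k\ge2$, $H\geq1$, and $\delta\in(0,1/2]$, there are dynamics with two actions per player on which every solver satisfies $\Vul_\delta(F)\ge H\sqrt\delta/16$. Moreover, if $\Vul_0(F)\le\alpha H$ for some $\alpha\in(0,1/16]$, then
\[
\Vul_\delta(F)\ge H\min\Big\{\frac1{11},\frac{\delta}{86\alpha}\Big\}.
\]
\end{theorem}

Together, \cref{thm:main,thm:lower} place the optimal worst-case vulnerability between $H\sqrt\delta/16$ and $8H\sqrt\delta$. The second bound is also tight. If $6\delta\le\alpha\le\min\{\sqrt\delta,1/16\}$, then \eqref{equ:tradeoff} with $\epsilon=\alpha/6$ gives $\Vul_0\le\alpha H$ and $\Vul_\delta\le38H\delta/\alpha$. In this range, the best achievable vulnerability is inversely proportional to the permitted equilibrium error.

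\subsection{Randomization Is Necessary}

Call a solver \emph{deterministic} if it maps each report to a single independent Markov policy. That policy may still use mixed actions.

\begin{proposition}\label{prop:det}
For every $H$, there are two-player dynamics with two actions per player on which every deterministic solver has $\Vul_\delta(F)>H/50$ for every $\delta>0$.
\end{proposition}

The proof exploits the familiar fold in the equilibrium correspondence of a coordination game, and only player $2$ lies. It applies to the worst-case rational victim of \citet{inception}, with any belief map and any fixed tie-breaking rule, once we pair that victim with a Markov best response for the alleged rewards. Either this victim falls more than $H/50$ short of a best response against a truthful attacker, or a lie of size $\delta$ gains more than $H/50$. No choice of uncertainty set avoids both outcomes.

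\subsection{Inception versus Poisoning}

Let $\Poi_\delta(F)$ be defined as in \eqref{equ:vul}, except that the attacker may replace the entire profile $R$ by any $\Rdag$ with $\norm{\Rdag-R}\le\delta$. This models a player that can poison everyone's reward data.

\begin{theorem}[Poisoning]\label{thm:poison}
For all $k$-player dynamics, some solver has $\Poi_\delta(F)\le8H\min\{1,\sqrt{k\delta}\}$. For all $k\geq2$, $H\geq1$, and $\delta\in(0,1/2]$, there are dynamics on which every solver has $\Poi_\delta(F)\ge\frac{H}{12}\min\{1,\sqrt{k\delta}\}$.
\end{theorem}

The lower bound alters the rewards of just one player, and a different player benefits. Its proof therefore also limits any solver whose output distribution is stable. If $\Vul_0(F)\le\gamma H$ and a lie of size $\delta$ moves the output by at most $\gamma$ in total variation, then $\gamma\ge\frac1{12}\min\{1,\sqrt{k\delta}\}$ on these dynamics.

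\section{Conclusions}

We determined how well rational play can be protected from bounded inception attacks. The optimal vulnerability is $\Theta(H\sqrt\delta)$, regardless of the number of states, actions, and players. It is attained by randomizing each player's equilibrium tolerance according to its own value, at a loss of the same order in equilibrium quality. No dimension-free guarantee is possible once a player can falsify the rewards of others. Our efficient defense uses memory and takes time exponential in $k$. It remains open whether the same vulnerability bound can be achieved efficiently with correlated Markov policies, or in time polynomial in the size of the game for all $k$.

\subsubsection*{Broader Impact Statement}
This work is theoretical and defensive. Its guarantees require that the solver's randomness stay hidden until the reports are fixed. They address self-interested attackers and do not limit the damage caused by a player willing to sacrifice its own reward.

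\appendix

\section{Extended Preliminaries}\label{sec:prelim}

\paragraph{Finite-Memory Policies.} A correlated finite-memory policy has a finite nonempty set of \emph{nodes} for each pair $(h,s)$ with $h\le H+1$. The current node is public, and the first node is drawn from a distribution that depends on the initial state. At a node $q$ of $(h,s)$ with $h\leq H$, the policy draws $a\sim\sigma_q$ and reveals $a_i$ to player $i$ only. The players choose a joint action $a'$, and the state moves to $s'\sim P_h(\cdot\mid s,a')$. The next node is drawn from a distribution $\kappa_q(a,a',s')$ over the nodes of $(h+1,s')$. An independent Markov policy is the special case with one node per $(h,s)$ and product distributions $\sigma_q$.

\paragraph{Values.} For a function $f$ on nodes, let
\[
Q_i^f(q,a,a'):=R_{i,h}(s,a')+\sum_{s'}P_h(s'\mid s,a')\E_{q'\sim\kappa_q(a,a',s')}f(q').
\]
A lone deviator faces a Markov decision process whose state is the current node together with its own recommendation. Hence the obedient and deviation values are zero at step $H+1$ and otherwise satisfy
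\begin{align}
V_i(q)&=\sum_a\sigma_q(a)\,Q_i^{V_i}(q,a,a),\label{equ:V}\\
D_i(q)&=\sum_{a_i}\max_{a_i'}\sum_{a_{-i}}\sigma_q(a)\,Q_i^{D_i}\big(q,a,(a_i',a_{-i})\big).\label{equ:D}
\end{align}
The values $V_i^\pi(R)$ and $D_i^\pi(R)$ are their expectations over the first node. Changing $R_i$ by $d$ changes player $i$'s total reward on any trajectory by at most $Hd$. This gives \eqref{equ:lip}, both initially and at every node.

\paragraph{Equilibria.} A policy is an $\eta$-equilibrium if $D_i(q)-V_i(q)\le\eta$ for all $i$ and $q$. Every finite normal-form game has a mixed Nash equilibrium \citep{nash1951}. Applying this to each stage game by backward induction shows that every MG has an exact MPE.

\section{Proofs for \texorpdfstring{\cref{sec:alg}}{Section 3}}

\subsection{Proof of \texorpdfstring{\cref{lem:stable}}{Lemma 1}}\label{app:stable}

Let $d:=\norm{R_i-R_i'}$ and fix a digit $\ell$. Condition on all random variables other than $\theta:=\theta_{i\ell}$. Write $\tau^\theta(b)$ for the tolerances and $\hat b(R,\theta)$ for the selected label. Let $t$ be the least multiple of $1/M$ with $t\ge d/w_\ell$, so that $t\le d/w_\ell+\delta$.

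Suppose $\theta\le1-t$. Replacing $\theta$ by $\theta+t$ raises $\tau_i(b)$ by at least $d$ if $b_{i\ell}=1$, and lowers it by at least $d$ if $b_{i\ell}=0$. The other players' tolerances and rewards are unchanged. By (T2),
\begin{align}
b_{i\ell}=1\text{ and }(b,\tau^\theta(b),R')\text{ passes}&\ \Longrightarrow\ (b,\tau^{\theta+t}(b),R)\text{ passes},\label{equ:up}\\
b_{i\ell}=0\text{ and }(b,\tau^{\theta+t}(b),R)\text{ passes}&\ \Longrightarrow\ (b,\tau^\theta(b),R')\text{ passes}.\label{equ:down}
\end{align}
Let $b':=\hat b(R',\theta)$ and $b:=\hat b(R,\theta+t)$. We claim that $b'_{i\ell}=1$ implies $b_{i\ell}=1$. Suppose instead that $b'_{i\ell}=1$ and $b_{i\ell}=0$. By \eqref{equ:up}, $b'$ passes in the run that selects $b$, so $b$ strictly precedes $b'$. By \eqref{equ:down}, $b$ passes in the run that selects $b'$, so $b'$ strictly precedes $b$. Both runs use the same order, so this is impossible.

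The map $\theta\mapsto\theta+t$ sends the grid points with $\theta\le1-t$ injectively into the grid. Also, $\Pr[\theta>1-t]\le Mt/(M+1)\le t$. Removing the conditioning, we obtain
\[
\Pr[\hat b_{i\ell}(R')=1]\le\Pr[\hat b_{i\ell}(R)=1]+d/w_\ell+\delta.
\]
The same holds with $R$ and $R'$ exchanged. Since $v$ is affine in the digits,
\[
\big|\E v(\hat b_i(R))-\E v(\hat b_i(R'))\big|\le\sum_{\ell=1}^L2^{-\ell}\Big(\frac d{w_\ell}+\delta\Big)\le\frac{2d}{\epsilon}\sum_{\ell\ge1}\Big(\frac34\Big)^\ell+\delta=\frac{6d}\epsilon+\delta.
\]
\hfill$\square$

\subsection{Proof of \texorpdfstring{\cref{lem:reduction}}{Lemma 2}}\label{app:reduction}

Let $\bar\tau:=\epsilon+2\delta$, which bounds every tolerance in \eqref{equ:tol}.

\emph{Vulnerability.} Property (S) directly gives $\Vul_0(F_\epsilon)\le2H\bar\tau$. Now let $\Rdag$ differ from $R$ only in player $i$'s rewards, by at most $d$. Let $\pi^\dagger$ and $\pi$ be the outputs on $\Rdag$ and $R$. By (S) and \eqref{equ:lip},
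\[
D_i^{\pi^\dagger}(R)\le H\big(v(\hat b_i(\Rdag))+\bar\tau+d\big)\quad\text{and}\quad V_i^\pi(R)\ge H\big(v(\hat b_i(R))-\bar\tau\big).
\]
Subtracting, taking expectations, and applying \cref{lem:stable} proves \eqref{equ:tradeoff}.

\emph{Equilibrium error.} Let $\norm{\Rdag-R}\le\delta$, fix any draw, and let $\hat b$ and $\pi$ be the label and policy selected on $\Rdag$. By (S), $\pi$ is a $2H\bar\tau$-equilibrium of $\Rdag$. By \eqref{equ:lip} at each node, it is a $2H(\epsilon+3\delta)$-equilibrium of $R$.

\emph{Objective.} Let $\pi^*\in\CC$ be an exact equilibrium of $R$, with label $b$ given by (C). Since $\tau(b)\ge2\delta\one$, condition (T2) shows that $(b,\tau(b),\Rdag)$ passes. Hence
\[
W(Hv(\hat b))\ge W(Hv(b))\ge W(V^{\pi^*}(R))-H\delta.
\]
By (S) and \eqref{equ:lip}, $\norm{V^\pi(R)-Hv(\hat b)}\le H(\bar\tau+\delta)$. Thus $W(V^\pi(R))\ge W(V^{\pi^*}(R))-H(\epsilon+4\delta)$.

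\emph{Constants.} If $\delta>1/64$, then $8H\sqrt\delta>H$ and every requirement of \cref{def:defense} is trivial. Otherwise $6\delta\le\sqrt\delta$. The convex function $\epsilon\mapsto6\delta/\epsilon+2\epsilon$ equals $7\sqrt\delta$ at both ends of $[\frac32\sqrt\delta,2\sqrt\delta]$. So on this interval,
\begin{equation}\label{equ:constants}
\frac{6\delta}\epsilon+2\epsilon+6\delta\le8\sqrt\delta\quad\text{and}\quad\epsilon+4\delta\le2(\epsilon+3\delta)\le8\sqrt\delta.
\end{equation}
These inequalities give all three requirements. \hfill$\square$

\subsection{Proof of \texorpdfstring{\cref{thm:main}}{Theorem 1}}

Let $(b,\tau,R)$ pass if and only if it has an independent Markov witness. Then (S) holds by definition.

For (T2), let $d_i:=\norm{R_i-R_i'}$. By \eqref{equ:lip}, replacing $R$ by $R'$ changes $V_i^\pi$ and $D_i^\pi$ by at most $Hd_i$. It changes $D_i(q)-V_i(q)$ by at most $2Hd_i$ at every node. So a witness for $(b,\tau,R)$ is also a witness for $(b,\tau',R')$.

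For (C), let $\pi^*$ be an exact MPE and choose each $b_i$ with $|Hv(b_i)-V_i^{\pi^*}(R)|\le H\delta/2$. Since $D_i=V_i$ at every node, $\pi^*$ is a witness for $(b,\delta\one,R)$. An exact MPE always exists, so (T1) follows. The theorem now follows from \cref{lem:reduction}. \hfill$\square$

\subsection{Proof of \texorpdfstring{\cref{lem:dp}}{Lemma 3}}

\emph{Condition (T2).} Suppose $\tau_i'\ge\tau_i+\norm{R_i-R_i'}$ for all $i$. Let $Z$ and $Z'$ be the sets built from $(\tau,R)$ and $(\tau',R')$. We show $Z_h(s)\subseteq Z_h'(s)$ by backward induction, the case $h=H+1$ being trivial. Let $(\sigma,y)$ establish $z\in Z_h(s)$. By induction, $y(a,a',s')\in\conv Z'_{h+1}(s')$. Replacing $R$ by $R'$ changes the left sides of \eqref{equ:promise} and \eqref{equ:incentive} by at most $\norm{R_i-R_i'}\le t_i'-t_i$. So the same pair establishes $z\in Z'_h(s)$. Enlarging the sets $Z_1(s)$ preserves feasibility of \eqref{equ:root}, which proves (T2).

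\emph{Conditions (C) and (T1).} Take $\tau=\delta\one$, so $t_i=\delta/2$. Let $\pi^*$ be an exact correlated finite-memory equilibrium. For each of its nodes $q$, let $z(q)$ be the vector $(V_i(q))_i$ rounded down to $\Gamma^k$. We show by backward induction that $z(q)\in Z_h(s)$ for every node $q$ of $(h,s)$. This is trivial at $h=H+1$. For $h\leq H$, use $\sigma=\sigma_q$ and
\[
y(a,a',s')=\E_{q'\sim\kappa_q(a,a',s')}z(q')\in\conv Z_{h+1}(s').
\]
By \eqref{equ:V}, the left side of \eqref{equ:promise} is at least $V_i(q)-\delta/2\ge z_i(q)-\delta/2$. Since $z_i(q')\le V_i(q')=D_i(q')$, equation \eqref{equ:D} shows that the left side of \eqref{equ:incentive} is at most $D_i(q)=V_i(q)\le z_i(q)+\delta/2$. This completes the induction.

Let $y(s)$ be the expectation of $z(q)$ over the first node, given initial state $s$. Then $\sum_s\mu(s)y(s)\in[0,H]^k$ is within $\delta/2$ of $V^{\pi^*}(R)$. The label $b$ nearest to this vector satisfies \eqref{equ:root}, and $\norm{Hv(b)-V^{\pi^*}(R)}\le H\delta/2+\delta/2\le H\delta$. This proves (C). Taking $\pi^*$ to be an MPE proves (T1). Combined with the inclusion above, it also shows that every $Z_h(s)$ is nonempty for every $\tau\ge\delta\one$.

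\emph{Condition (S).} Suppose $(b,\tau,R)$ passes. Build a policy $\pi$ whose nodes at $(h,s)$ are the elements of $Z_h(s)$. At node $z$, take a pair $(\sigma,y)$ that establishes $z\in Z_h(s)$. Recommend from $\sigma$, and draw the next node from a distribution on $Z_{h+1}(s')$ with mean $y(a,a',s')$. Draw the first node from a distribution with mean $y(s)$, as in \eqref{equ:root}. We claim that at every node $z$ of step $h$,
\begin{equation}\label{equ:sandwich}
z_i-(H-h+1)t_i\le V_i(z)\le D_i(z)\le z_i+(H-h+1)t_i.
\end{equation}
This is trivial at $h=H+1$. If it holds at step $h+1$, then for all $a,a'$,
\[
Q_i^{V_i}(z,a,a')\ge Q_i(a,a')-(H-h)t_i\quad\text{and}\quad Q_i^{D_i}(z,a,a')\le Q_i(a,a')+(H-h)t_i.
\]
Substituting into \eqref{equ:V} and \eqref{equ:D}, and using \eqref{equ:promise} and \eqref{equ:incentive}, proves the claim at step $h$.

By \eqref{equ:sandwich}, player $i$ gains at most $2Ht_i\le2H\tau_i$ at every node. Averaging \eqref{equ:sandwich} over the first node and using \eqref{equ:root} places both $V_i^\pi(R)$ and $D_i^\pi(R)$ within $Ht_i+H\delta/2=H\tau_i$ of $Hv(b_i)$. So $\pi$ is a witness.

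\emph{Running time.} To decide whether $z\in Z_h(s)$, introduce variables $\lambda(a,a',s',z')\ge0$ for $z'\in Z_{h+1}(s')$, subject to $\sum_{z'}\lambda(a,a',s',z')=\sigma(a)$. Substitute
\[
\sigma(a)\,y(a,a',s')=\sum_{z'}\lambda(a,a',s',z')\,z'.
\]
Each product $\sigma(a)Q_i(a,a')$ becomes linear in $(\sigma,\lambda)$. Each maximum in \eqref{equ:incentive} can be replaced by a new variable that bounds all its arguments from above. The result is an equivalent LP. Its solution gives the next-node distribution $\lambda(a,a',s',\cdot)/\sigma(a)$ when $\sigma(a)>0$. When $\sigma(a)=0$, any node of the nonempty set $Z_{h+1}(s')$ may be used. Condition \eqref{equ:root} is likewise an LP in the convex weights.

There are $H|S||\Gamma|^k+1$ LPs, and $|\Gamma|\le2H/\delta+1$. Their coefficients involve only the input and grid points, so bit lengths do not grow during the induction. The total time is $\mathrm{poly}(N)\cdot(H/\delta)^{O(k)}$. \hfill$\square$

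\subsection{Proof of \texorpdfstring{\cref{thm:efficient}}{Theorem 2}}

Choose a rational $\epsilon\in[\frac32\sqrt\delta,2\sqrt\delta]$ with $O(L)$ bits. Each $\theta_{i\ell}$ is sampled from $L+1$ random bits, and all tolerances have polynomial bit length. \cref{alg:select} sorts at most $(2/\delta)^k$ labels and calls \cref{alg:test} at most once for each. The claim follows from \cref{lem:reduction,lem:dp}. \hfill$\square$

\subsection{Proof of \texorpdfstring{\cref{thm:lone}}{Theorem 3}}

If $\delta>1/64$, then $c>H$ and any rule works. Assume $\delta\le1/64$. Let $(b,\tau,R)$ pass if some Markov policy $\pi_1$ satisfies
\begin{align}
|B(\pi_1;R_2)-Hv(b_2)|&\le H\tau_2,\label{equ:lone-a}\\
V_1^{\pi_1,\pi_2}(R)&\ge H(v(b_1)-\tau_1)\quad\text{for all }\pi_2\in BR_{c-2H\tau_2}(\pi_1;R_2).\label{equ:lone-b}
\end{align}
A response set with a negative index is empty.

We first check that this is a test. Changing $R_2$ by $d$ changes the suboptimality of any response by at most $2Hd$. So if $\tau_2'\ge\tau_2+\norm{R_2-R_2'}$, then
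\[
BR_{c-2H\tau_2'}(\pi_1;R_2')\subseteq BR_{c-2H\tau_2}(\pi_1;R_2).
\]
Together with \eqref{equ:lip}, this gives (T2) with the same $\pi_1$. Next, for any $\pi_1$, choose a label $b(\pi_1)$ whose two offered values are within $H\delta/2$ of
\[
\inf_{\pi_2\in BR_c(\pi_1;R_2)}V_1^{\pi_1,\pi_2}(R)\quad\text{and}\quad B(\pi_1;R_2),
\]
respectively. Since $BR_{c-2H\delta}\subseteq BR_c$, the triple $(b(\pi_1),\delta\one,R)$ passes. This gives (T1).

The victim runs \cref{alg:select} on $\Rdag=(R_1,\Rdag_2)$ with $\epsilon=2\sqrt\delta$ and $W(x)=x_1$. It commits to a policy $\pi_1(\Rdag_2)$ that satisfies \eqref{equ:lone-a} and \eqref{equ:lone-b} for the selected triple.

For (i), \eqref{equ:lone-a} and \eqref{equ:lip} give
\[
B(\pi_1(\Rdag_2);R_2)\le H\big(v(\hat b_2(\Rdag))+\epsilon+3\delta\big)\quad\text{and}\quad B(\pi_1(R_2);R_2)\ge H\big(v(\hat b_2(R))-\epsilon-2\delta\big).
\]
By \cref{lem:stable} and \eqref{equ:constants}, the expected difference is at most $H(6\delta/\epsilon+2\epsilon+6\delta)\le c$.

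For (ii), every label $b(\pi_1)$ defined from the true rewards passes on $\Rdag$, by (T2) and $\tau\geq2\delta\one$. Hence $Hv(\hat b_1(\Rdag))\ge U_c(R)-H\delta/2$. A true best response is at most $2H\delta$ suboptimal under $\Rdag_2$. By \eqref{equ:constants}, $2H\delta\le c-2H(\epsilon+2\delta)$, so \eqref{equ:lone-b} applies to it. The victim therefore receives at least $U_c(R)-H(\epsilon+3\delta)\ge U_c(R)-c$. \hfill$\square$

\section{Proofs for \texorpdfstring{\cref{sec:limits}}{Section 4}}

All three lower bounds use families of normal-form games. A game with payoffs $u$ embeds in an MG of horizon $H$ as follows. The first joint action $a$ pays $u(a)$ and leads to an absorbing state that pays $u(a)$ at every later step, whatever is played. Total rewards equal $Hu(a)$, and sup-norm distances are preserved. Only the distribution of the first joint action matters, and we use only deviations to a fixed first action. We may therefore divide by $H$ and argue in the normal-form game.

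\subsection{Proof of \texorpdfstring{\cref{thm:lower}}{Theorem 4}}

Players $1$ and $2$ choose $a_1,a_2\in\{0,1\}$. Any further players have zero rewards and affect no one. For $r\in[-1/2,1/2]$, let
\[
u_1(a)=\mathbb I[a_1=a_2]\quad\text{and}\quad u_2^r(a)=\frac{a_1}2+\frac14+r\Big(a_2-\frac12\Big).
\]
These payoffs lie in $[0,1]$, and $\norm{u_2^r-u_2^{r'}}=|r-r'|/2$. Let $x(r)$ and $y(r)$ be the probabilities that the solver recommends $a_1=1$ and $a_2=1$, respectively, on report $r$.

Suppose $\Vul_0(F)\le\alpha H$ with $\alpha\in(0,1/16]$, and set $\rho:=\max\{8\alpha,\delta\}\le1/2$. At $r=-\rho$, player $2$ gains $\rho y$ by always playing $0$. Thus $y\le\alpha/\rho\le1/8$. Player $1$ receives $1-y$ by always playing $0$, and at most $1-(x-y)$ by obeying. Thus $x-2y\le\alpha$, so $x(-\rho)\le5/16$. The same argument with the deviations to action $1$ gives $x(\rho)\ge11/16$.

Split $[-\rho,\rho]$ into $\lceil\rho/\delta\rceil\le2\rho/\delta$ equal intervals, each of length at most $2\delta$. One interval $[r,r']$ must satisfy $x(r')-x(r)\ge\frac38\cdot\frac{\delta}{2\rho}$. Let the true parameter be $r$. Truthful and obedient play gives player $2$ at most $x(r)/2+1/4+|r|/2$. Reporting $r'$ and then playing its preferred action gives exactly $x(r')/2+1/4+|r|/2$. Therefore,
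\[
\frac{\Vul_\delta(F)}H\ge\frac{3\delta}{32\rho}=\min\Big\{\frac3{32},\frac{3\delta}{256\alpha}\Big\}\ge\min\Big\{\frac1{11},\frac\delta{86\alpha}\Big\}.
\]

Finally, suppose $\Vul_\delta(F)<H\sqrt\delta/16$. Since $\Vul_0\le\Vul_\delta$, we may take $\alpha=\sqrt\delta/16$. The last display then gives $\Vul_\delta(F)\ge H\sqrt\delta/16$, a contradiction. \hfill$\square$

\subsection{Proof of \texorpdfstring{\cref{prop:det}}{Proposition 1}}

For $a_1,a_2\in\{0,1\}$ and $r\in[-1/2,3/2]$, let
\[
u_1(a)=\mathbb I[a_1=a_2]\quad\text{and}\quad u_2^r(a)=\frac{a_1+a_2(a_1-r)+3/2}{4}\in[0,1].
\]
On report $r$, the solver has the two players choose action $1$ independently, with probabilities $x=x(r)$ and $y=y(r)$. Suppose that $\Vul_\delta(F)\le H/50$.

Player $2$'s best-response value is $\phi_r(x)=(x+\max\{x-r,0\}+3/2)/4$, which increases in $x$ with slope at least $1/4$. If $|r-r'|\le4\delta$, then type $r$ can report $r'$ and gain at least $\phi_r(x(r'))-\phi_r(x(r))$. The reverse lie is also allowed. Hence
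\begin{equation}\label{equ:steps}
|x(r)-x(r')|\le0.08\quad\text{whenever }|r-r'|\le4\delta.
\end{equation}

By always playing $0$, player $2$ gains $y(r-x)/4$ and player $1$ gains $x(1-2y)$. Both gains are at most $0.02$. If $r\ge1/2$ and $x\in[0.2,0.3]$, the first bound gives $y\le0.4$, and then $x(1-2y)\ge0.04$. So $x(r)\notin[0.2,0.3]$ for all $r\ge1/2$. At $r=3/2$, the first bound gives $y\le0.16$, and the second gives $x\le0.02/0.68<0.2$. Move $r$ from $3/2$ to $1/2$ in steps of at most $4\delta$. By \eqref{equ:steps}, $x$ cannot jump over $[0.2,0.3]$, so $x(1/2)<0.2$.

By always playing $1$, player $2$ gains $(1-y)(x-r)/4$ and player $1$ gains $(1-x)(2y-1)$. These are the previous expressions with $(x,y,r)$ replaced by $(1-x,1-y,1-r)$. The same argument, starting at $r=-1/2$, gives $x(1/2)>0.8$. This is a contradiction. \hfill$\square$

\subsection{Proof of \texorpdfstring{\cref{thm:poison}}{Theorem 5}}

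\emph{Upper bound.} The claim is trivial unless $k\delta\le1/64$. Use the test from \cref{thm:main} or from \cref{lem:dp}. Run \cref{alg:select}, but give every player the common tolerance $\frac1k\sum_j\tau_j(b)\in[2\delta,2\delta+\epsilon]$.

Let $\norm{R-R'}\le\delta$. Raising $\theta_{i\ell}$ by at least $k\delta/w_\ell$ now moves every player's tolerance by at least $\delta$, upward if $b_{i\ell}=1$ and downward otherwise. So \eqref{equ:up} and \eqref{equ:down} hold for this larger shift. The rest of \cref{app:stable} is unchanged and gives
\[
\big|\E v(\hat b_i(R))-\E v(\hat b_i(R'))\big|\le6k\delta/\epsilon+\delta\quad\text{for every }i.
\]
As in \cref{app:reduction}, it follows that $\Poi_\delta(F)\le H(6k\delta/\epsilon+2\epsilon+6\delta)$. With $\epsilon=2\sqrt{k\delta}$, this is $H(7\sqrt{k\delta}+6\delta)\le8H\sqrt{k\delta}$.

\emph{Lower bound.} Set $n:=k-1$, $\lambda:=\min\{1,2n\delta\}$, and $J:=\lfloor\lambda^{-1/2}\rfloor\ge1$. Player $k$ chooses $x\in\{0,1\}^n$. Each player $j\le n$ has a single action and receives $x_j$. For $m\in\{-J,\ldots,J\}^n$, player $k$ receives
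\[
u_k^m(x)=\frac12+\frac\lambda n\sum_{j=1}^nm_j\Big(x_j-\frac12\Big).
\]
This lies in $[0,1]$ because $\lambda J\le1$. Changing one coordinate of $m$ by $1$ changes $u_k^m$ by $\lambda/(2n)\le\delta$.

Let $\gamma:=\Poi_\delta(F)/H$, and let $p_j(m)$ be the probability that the solver recommends $x_j=1$ on report $m$. Player $j$ can poison $m$ by raising its $j$th coordinate, so
\begin{equation}\label{equ:slope}
p_j(m+e_j)-p_j(m)\le\gamma\quad\text{whenever }m_j<J.
\end{equation}
Player $k$ can deviate to its best action without lying, so
\begin{equation}\label{equ:regret}
\frac\lambda n\sum_{j=1}^n\Big(\frac{|m_j|}2-m_j\Big(p_j(m)-\frac12\Big)\Big)\le\gamma.
\end{equation}
Draw $m$ uniformly. Pair each $m$ with the vector obtained by negating $m_j$. By \eqref{equ:slope}, changing that coordinate from $-|m_j|$ to $|m_j|$ raises $p_j$ by at most $2|m_j|\gamma$. Thus $\E[m_j(p_j(m)-1/2)]\le\gamma\E[m_j^2]\le\gamma J^2\le\gamma/\lambda$. Also,
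\[
\E|m_j|=\frac{J(J+1)}{2J+1}\ge\frac{J+1}3\ge\frac1{3\sqrt\lambda}.
\]
Averaging \eqref{equ:regret} gives $\sqrt\lambda/6-\gamma\le\gamma$. Since $2n\ge k$, we conclude that $\gamma\ge\sqrt\lambda/12\ge\frac1{12}\min\{1,\sqrt{k\delta}\}$.

The argument used only \eqref{equ:slope} and \eqref{equ:regret}. Both also hold if $\Vul_0(F)\le\gamma H$ and player $k$'s lies move the output by at most $\gamma$ in total variation. This proves the claim stated after \cref{thm:poison}. \hfill$\square$

\end{document}
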